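# Single-Channel Resource Allocation with Energy Harvesting: Ratio 3/4 − ε for Common Deadlines and (2K+1)/(3K+1) − ε for K Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers energy harvesting base stations (EBSs) that must serve as many users as possible before their deadlines. For a single channel and multiple EBSs, Mlika, Driouch and Ajib gave a $1/2$-approximation. General assignment and scheduling results give about $1-1/e\approx0.632$. For a single channel, at most $K$ distinct deadlines and any fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm with ratio $(2K+1)/(3K+1)-\varepsilon$. For common deadlines the ratio is $3/4-\varepsilon$, and the same ratio holds for the generalized assignment problem with unit profits. The algorithm combines a rounding procedure that loses at most $K$ users per EBS with a local search whose guarantee grows by one third of a user per EBS. For any fixed number of channels and arbitrary deadlines, we also solve the single-EBS case exactly and obtain a randomized $(1-1/e-\varepsilon)$-approximation for multiple EBSs.

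**Index Terms:** User association, scheduling, energy harvesting, generalized assignment, local search, approximation algorithms.

## I. Introduction

In a dense cellular network, a user can usually be reached by several base stations, at different rates. When the stations run on harvested energy, the choice of station determines both how long a download takes and when it can be powered. Association and scheduling must therefore be decided together.

Mlika, Driouch and Ajib [1] formalized this task as resource allocation with energy and deadline constraints (*RAED*). We study how closely its optimum can be approached in polynomial time. Our main subject is *RAED-SCMB*, the case of a single channel and multiple energy harvesting base stations (EBSs).

### A. Related Work

In [1], the authors solve the case of one channel and one EBS exactly. They apply that algorithm greedily to obtain a $1/2$-approximation for *RAED-SCMB*, and they propose heuristics for multiple channels. They also show that *RAED-SCMB* is NP-hard already for common deadlines, by reduction from the generalized assignment problem (*GAP*) with unit profits.

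Better ratios follow from more general results. The algorithm of Chuzhoy, Ostrovsky and Rabani [2] for job interval selection gives $1-1/e-\varepsilon$ for *RAED-SCMB*, through Lemma 1 below. For *GAP*, the ratio $1-1/e$ was reached in [3], [4]. Feige and Vondrák [5] exceeded it by a very small constant, and their ratio is reported as the best known in [6]. For unit-profit instances in which all items can be packed, Davies, Guruswami and Ren [7] pack a $0.6533$ fraction after enlarging the capacities by a factor $3/2$. Unit-profit *GAP* is APX-hard [8]. Recent throughput algorithms reach $3/4-\varepsilon$ [9] and $11/12-\varepsilon$ [10] on identical machines, but they do not cover download times that depend on the station.

Our tools come from two sources. The rounding procedure is that of Shmoys and Tardos [11], used for maximization as in [8]. The local search builds on work on set packing and independent sets: the layering argument of Hurkens and Schrijver [12], the small dense subgraphs of Berman and Fürer [13], and the use of color coding [14] by Sviridenko and Ward [15] and Cygan [16] to find exchanges of logarithmic size. What we add is a local search guarantee containing a term that cancels the additive loss of the rounding.

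### B. Contributions

Fix $\varepsilon>0$. The numbers of users, EBSs and slots are unrestricted.

- For a single channel and at most $K$ distinct deadlines, we give a deterministic polynomial-time $\left(\frac{2K+1}{3K+1}-\varepsilon\right)$-approximation (Theorem 1). The exponent of the running time does not depend on $K$.
- For a single channel and common deadlines, the ratio is $3/4-\varepsilon$. It also holds for unit-profit *GAP* with binary-encoded sizes, without enlarging any capacity (Corollary 1).
- For a single channel, arbitrary deadlines and $T$ slots, the ratio is also at least $\frac23+\frac1{30+70\log_2T}-\varepsilon$. When both $K$ and $T$ are unbounded, the constant that we prove in polynomial time is thus $2/3-\varepsilon$.
- For a fixed number of channels, we solve the single-EBS case exactly. With [4], this gives a randomized $(1-1/e-\varepsilon)$-approximation for multiple EBSs (Theorem 2).

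### C. Organization

Section II recalls the model, and Section III restates its single-channel case in terms of intervals. Section IV describes and analyzes the main algorithm. Section V treats multiple channels, and Section VI concludes.

## II. System Model

There are $U$ users, $B$ EBSs, $C$ channels and $T$ slots. User $u$ has a deadline $d_u\in\{1,\dots,T\}$. It is *served* if it is assigned to one EBS $b$ and one channel $c$, and receives there $\nu^c_{u,b}$ of the slots $1,\dots,d_u$. In [1], the positive integers $\nu^c_{u,b}$ are computed from request sizes and channel gains. We allow them to be arbitrary, and we omit $c$ when $C=1$.

An EBS transmits to at most one user per channel and slot. Each transmission costs one unit of energy. EBS $b$ harvests $A_{b,t}\ge0$ units at slot $t$ and stores what it does not use. Thus, for every $t$, it makes at most
$$H_b(t)=A_{b,1}+\dots+A_{b,t}$$
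transmissions in slots $1,\dots,t$, over all channels together.

The objective is to maximize the number of served users, and the optimum is denoted by $\mathrm{OPT}$. The input lists every $A_{b,t}$, so its length is at least $T$.

## III. Problem Formulation

Let $C=1$. We first absorb the energy constraints into the deadlines. Define
$$F_b(0)=0,\qquad F_b(t)=\min\{F_b(t-1)+1,\lfloor H_b(t)\rfloor\},\qquad D_{u,b}=F_b(d_u).$$

**Definition 1 (Placements and solutions).** A *placement* is a triple $(u,b,I)$, where $I=[s,s+\nu_{u,b})\subseteq[0,D_{u,b})$ and $s$ is an integer. Two placements are *compatible* if their users differ and, when their EBS is the same, their intervals are disjoint. A *solution* is a set of pairwise compatible placements.

**Lemma 1.** *Feasible schedules of RAED-SCMB and solutions can be converted into each other in polynomial time, keeping the same users.*

*Proof.* Since $H_b$ is nondecreasing, $F_b$ grows by $0$ or $1$ in each slot. Let $\tau_b(i)$ be the slot in which it reaches $i$. Given a solution, serve the user of $(u,b,[s,s+\nu_{u,b}))$ in slots $\tau_b(s+1),\dots,\tau_b(s+\nu_{u,b})$. These slots are no later than $d_u$, and no slot of $b$ is used twice. By slot $t$, EBS $b$ makes at most $F_b(t)\le H_b(t)$ transmissions.

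Conversely, induction on $t$ shows that a feasible schedule makes at most $F_b(t)$ transmissions at $b$ by slot $t$. Place the users of $b$ consecutively from $0$, in order of deadline. The interval of $u$ ends no later than the total demand of the users of $b$ with deadline at most $d_u$. This demand is at most $F_b(d_u)$. ∎

A pair $(u,b)$ is *admissible* if $\nu_{u,b}\le D_{u,b}$. Fix a maximum matching $M$ in the bipartite graph of admissible pairs, and put
$$m=|M|.$$
Thus $m$ is the largest number of EBSs that a solution can use, and $m\le\mathrm{OPT}$.

The algorithms of the next section use only the integers $\nu_{u,b}$ and $D_{u,b}$, which may be written in binary. We denote the input length by $N$.

## IV. *RAED* in the Case of a Single Channel

We return the best output of two procedures. `ROUND` is accurate when $m$ is small compared with $\mathrm{OPT}$, and `LOCAL` is accurate when $m$ is large.

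### A. The Rounding Procedure

**Definition 2 (A grouping).** A *$(\kappa,\delta)$-grouping* gives each admissible pair a value $D'_{u,b}\in[D_{u,b}/(1+\delta),D_{u,b}]$, so that at most $\kappa$ values occur at each EBS. The users with the same value at an EBS form a *class*.

Given a grouping, `ROUND` solves the following linear program over the admissible pairs:
$$
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_{u,b}x_{u,b}\\
\text{subject to}\quad&\textstyle\sum_b x_{u,b}\le1&&\text{for every }u,\\
&\textstyle\sum_{u:\,D'_{u,b}\le D}\nu_{u,b}\,x_{u,b}\le D&&\text{for every }b\text{ and every value }D\text{ at }b,\\
&x\ge0.
\end{aligned}\tag{1}
$$

For each class of each EBS $b$, it sorts the users by nonincreasing $\nu_{u,b}$. In this order it pours the amounts $x_{u,b}$ into unit bins numbered $1,2,\dots$, splitting an amount when a bin fills up. It joins each user to the bins that receive a positive part of its amount, and computes a maximum matching between users and bins. Finally, it discards the user matched to the first bin of each class. The other matched users of each EBS are placed consecutively from $0$, in order of $D'_{u,b}$.

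**Lemma 2.** *Given a $(\kappa,\delta)$-grouping, `ROUND` returns in polynomial time a solution of size at least $\mathrm{OPT}/(1+\delta)-\kappa m$.*

*Proof.* In an optimal solution, the users of $b$ with $D'_{u,b}\le D$ occupy disjoint intervals in $[0,(1+\delta)D)$. The incidence vector of that solution, divided by $1+\delta$, is therefore feasible for (1). The poured amounts form a fractional bipartite matching, so the maximum matching has size at least $\mathrm{OPT}/(1+\delta)$.

Suppose a user is matched to bin $r\ge2$ of a class. Bin $r-1$ is full and contains only users whose demand is at least as large. The demand of the matched user is thus at most the amount-weighted demand in bin $r-1$. Summing over $r$, the retained users of a class have total demand at most the sum of $\nu_{u,b}x_{u,b}$ over that class. By (1), each retained user finishes by $D'_{u,b}\le D_{u,b}$.

At most $m$ EBSs receive a matched user, because one such user from each of them gives a matching of admissible pairs. Each of these EBSs discards at most $\kappa$ users. ∎

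### B. The Local Search Procedure

#### 1) Description of `LOCAL`

Fix an integer $q\ge1$, and put $k=\lceil32q^2\log_2(U+1)\rceil$. Let $\Sigma$ be the current solution, let $S$ be its set of users, and let $n=|S|$.

**Definition 3 (Cells and tokens).** Suppose the intervals of $\Sigma$ at EBS $b$ end at $e_1<\dots<e_r$, with $r\ge1$. The *boundaries* $e_1,\dots,e_{r-1}$ divide $[0,\infty)$ into $r$ *cells*, each closed on the left and open on the right. The $i$th cell contains the $i$th interval and is *owned* by its user. An idle EBS has the single cell $[0,\infty)$, owned by the EBS itself.

Users and EBSs are called *tokens*. For a placement $p$, the set $R(p)$ consists of its user and the owners of the cells that it meets. For a set $X$ of placements, $R(X)=\bigcup_{p\in X}R(p)$.

Two placements with no common token are compatible. An *exchange* is a set $X$ of pairwise compatible placements. To apply it, delete from $\Sigma$ the users in $R(X)$ and insert $X$. The result is a solution, because each remaining old placement lies in a cell that $X$ does not meet and has a user that $X$ does not use. The size changes by
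$$\operatorname{gain}(X)=|X|-|R(X)\cap S|.$$

**Definition 4 (A narrow exchange).** A *candidate* is a placement, at some EBS $b$, with two properties:

- it meets at most two cells;
- its start is the left end of a cell of $b$ plus a sum of at most $5q$ demands $\nu_{v,b}$.

The *width* of a sequence $p_1,\dots,p_r$ is the maximum, over $i$, of the number of placements among $p_1,\dots,p_i$ that share a token with one of $p_{i+1},\dots,p_r$. An exchange is *narrow* if it consists of at most $k$ candidates and has an ordering of width at most $25q$.

**Algorithm 1: `LOCAL`$(q)$**

1. Find a largest solution $\Sigma$ with at most $q$ users, by trying all associations of at most $q$ users and placing them in order of $D_{u,b}$. If $|\Sigma|<q$, return $\Sigma$.
2. While some $(u,b)\in M$ has $b$ idle, delete the placement of $u$, if any, and insert $(u,b,[0,\nu_{u,b}))$.
3. Run the search of Lemma 3. If it finds an exchange of positive gain, apply it and go to Step 2. Otherwise return $\Sigma$.

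One execution of Step 2 uses each pair of $M$ at most once, since a user moved to its partner stays there. The step does not decrease $n$, and it leaves at least $m$ EBSs in use. Hence, whenever Step 3 starts,
$$n\ge q\quad\text{and there are at most } n-m\text{ boundaries.}\tag{2}$$

#### 2) Finding an exchange

**Lemma 3.** *There is a deterministic search, running in time $N^{O(q^2)}$, that returns an exchange of positive gain whenever a narrow exchange of positive gain exists.*

*Proof.* There are $N^{O(q)}$ candidates, and a narrow exchange has at most $3k$ tokens. By the perfect hashing construction used in [14], one can list in time $2^{O(k)}N^{O(1)}$ colorings of the tokens with $3k$ colors, such that every set of at most $3k$ tokens receives distinct colors in one of them. We run a dynamic program for each coloring.

A state is a tuple $(i,\Lambda,W,Z)$. Here $i\le k$ is a counter, $\Lambda$ is a set of colors, $Z$ is a set of at most $25q$ candidates, and $W\subseteq R(Z)$. The initial state is $(0,\emptyset,\emptyset,\emptyset)$. A transition chooses a candidate $p$ and a set $W'\subseteq W\cup R(p)$ such that

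- $p$ is compatible with every member of $Z$;
- the tokens of $R(p)\setminus W$ have distinct colors, none of them in $\Lambda$.

It increments $i$, adds these colors to $\Lambda$, and replaces $W$ by $W'$. It replaces $Z$ by the members of $Z\cup\{p\}$ that have a token in $W'$. The result must be a state. The transition has weight $1-|(R(p)\setminus W)\cap S|$.

Along any path from the initial state, two invariants hold by induction. The set $\Lambda$ consists of the colors of all tokens seen so far, and $Z$ consists of all chosen placements that have a token in $W$. Indeed, the second condition forces every previously seen token of $p$ to lie in $W$, so a token that leaves $W$ never returns.

It follows that $p$ is tested against every earlier placement with which it shares a token. Also, each token in $S$ is charged exactly once, when it first appears. So every path describes an exchange whose gain is the weight of the path.

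Conversely, order a narrow exchange as $p_1,\dots,p_r$ with width at most $25q$, and take a coloring that is injective on its tokens. The choices
$$W_i=R(\{p_1,\dots,p_i\})\cap R(\{p_{i+1},\dots,p_r\})$$
define a path that describes it. The state graph is acyclic and has size $2^{O(k)}N^{O(q^2)}=N^{O(q^2)}$. It suffices to compute a path of maximum weight. ∎

#### 3) Existence of an exchange

We need a version of a lemma of Berman and Fürer [13], and we include a proof. Multigraphs may have loops, and a loop adds two to the degree.

**Lemma 4.** *A multigraph with $v\ge1$ vertices and at least $(1+1/q)v$ edges has a subgraph $G_0$ such that:*

1. *$G_0$ has more edges than vertices, and at most $q(4\log_2v+10)$ edges;*
2. *its degrees are at most $4$, and its vertices of degree at least $3$, called branch vertices, have total degree at most $6$;*
3. *its edges split into at most three trails, whose ends are branch vertices and whose interior vertices have degree $2$.*

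*Proof.* Among the nonempty subgraphs with at least $1+1/q$ edges per vertex, take one with fewest vertices. It is connected, has minimum degree at least $2$, and has a vertex of degree at least $3$. It has no path of $q$ vertices of degree $2$, since deleting these vertices and their $q+1$ edges would preserve the density bound. Suppressing the vertices of degree $2$ thus gives a multigraph of minimum degree at least $3$, in which each edge represents at most $q$ original edges.

Take a breadth-first tree of this multigraph, and put $i=\lfloor\log_2v\rfloor+2$. Let $v_j$ be the number of vertices at depth $j$, and let $z_j$ be the number of ends of non-tree edges at that depth. Then $v_1\ge3-z_0$, and $v_{j+1}\ge2v_j-z_j$ for $j\ge1$. If at most one non-tree edge had an end at depth less than $i$, we would get
$$v_i\ge2^{i-1}\Big(3-\sum_{j<i}z_j\Big)\ge2^{i-1}>v.$$
So there are two such edges. Together with the tree paths from their ends to the root, they form a subgraph with at most $4i+2$ edges and more edges than vertices. Restoring the suppressed vertices gives property 1.

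Inside this subgraph, take an inclusion-minimal $G_0$ with more edges than vertices. It is connected, has minimum degree at least $2$, and has exactly one more edge than vertices. Hence $\sum_w(\deg w-2)=2$, which gives properties 2 and 3. ∎

**Lemma 5.** *Suppose that (2) holds and that*
$$2\,\mathrm{OPT}>3n-m+6n/q.\tag{3}$$
*Then there is a narrow exchange of positive gain.*

*Proof.* Fix an optimal solution $O$. Write $o(u)$ for the placement of $u$ in $O$, when it exists. Call a placement *inner* if it lies in a single cell.

*Step 1: Cells that can be vacated without loss.* Let $L_0$ be the set of users of $O$ outside $S$. For $0\le\ell<q$, let $L_{\ell+1}$ consist of the users in $S\setminus(L_1\cup\dots\cup L_\ell)$ whose cell contains $o(u)$ for some $u\in L_\ell$. The sets $L_1,\dots,L_q$ are disjoint subsets of $S$, so $|L_h|\le n/q$ for some $h\in\{1,\dots,q\}$. Put
$$P=L_1\cup\dots\cup L_h,\qquad S'=S\setminus P,\qquad n'=|S'|.$$

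For each $v\in P$, choose a user $\pi(v)$ in the preceding layer such that $o(\pi(v))$ lies in the cell of $v$. The map $\pi$ is injective, since an inner placement determines its cell. The pairs $\{\pi(v),v\}$ therefore partition $L_0\cup P$ into paths, possibly single vertices, which we call *chains*. Each chain starts in $L_0$ and has at most $q$ links. Let
$$Q=\{o(\pi(v)):v\in P\},\qquad O'=O\setminus Q.$$
Then $|Q|=|P|$. Since $R(o(\pi(v)))=\{\pi(v),v\}$, we regard the placements in $Q$ as the links of the chains.

For $Y\subseteq O'$, let $P_Y$ consist of the members of $R(Y)\cap P$ and all members of $P$ that precede them on their chains. Define
$$X(Y)=Y\cup\{o(\pi(v)):v\in P_Y\}.$$
This is a subset of $O$, and hence an exchange. It has $|Y|+|P_Y|$ placements, and its tokens in $S$ are exactly $(R(Y)\cap S')\cup P_Y$. Therefore
$$\operatorname{gain}(X(Y))=|Y|-|R(Y)\cap S'|.\tag{4}$$

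*Step 2: Counting.* Define the *charge* $\chi(o)$ of $o\in O'$ as the number of boundaries in the interior of its interval, plus $1$ if its user is in $S'$. Each boundary and each user is counted at most once. By (2),
$$\sum_{o\in O'}\chi(o)\le(n-m)+n'.\tag{5}$$
Let $n_0$ and $n_1$ be the numbers of placements of charge $0$ and $1$.

We view each placement of charge $1$ as an edge. There are two types.

- *Type I:* it is inner and its user is in $S'$. Its ends are its user and the owner of its cell.
- *Type II:* it meets two cells and its user is in $L_0\cup P$. Its ends are the owners of the two cells.

Delete the edges that cross a boundary $e_i$ whose index $i$ is divisible by $q$. At most $n/q$ edges are deleted. Identify all ends outside $S'$ with one new vertex $*$. This gives a multigraph $G$ on $S'\cup\{*\}$. Every token in $S'$ of an edge is one of its ends.

We claim that one of the following holds:

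- (a) some placement $o\in O'$ of charge $0$ has its user outside $L_h$;
- (b) $G$ has at least $(1+1/q)(n'+1)$ edges.

Suppose both fail. Then $n_0\le n/q$. Since $n\ge q$, also
$$n_1\le(1+1/q)(n'+1)+n/q\le n'+4n/q.$$
Using (5), we obtain
$$2|O'|\le\sum_{o\in O'}\chi(o)+n_1+2n_0\le n-m+2n'+6n/q.$$
Adding $2|Q|=2(n-n')$ contradicts (3). This proves the claim.

*Step 3: A small exchange of positive gain.* In case (a), $o$ is inner and its user lies in $L_\ell$ for some $\ell<h$. By the definition of the layers, its cell is owned by an EBS or by a member of $P$. Hence $R(o)\cap S'=\emptyset$, and $X=X(\{o\})$ has gain $1$ by (4). Its size is at most $2q+1$, and so is its width.

In case (b), apply Lemma 4 to $G$. Let $Y$ be the edge set of $G_0$, and let $X=X(Y)$. Since $R(Y)\cap S'$ consists of vertices of $G_0$, equation (4) shows that the gain is positive. The set $R(Y)\cap P$ consists of at most $|Y|$ users of edges and at most four ends that were identified with $*$. Each contributes at most $q$ links. As $G$ has at most $U+1$ vertices,
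$$|X|\le(q+1)|Y|+4q\le(q+1)q\big(4\log_2(U+1)+10\big)+4q\le k.$$

*Step 4: The width in case (b).* The user of a type II edge is the last vertex of its chain, because its placement is not in $Q$. Different type II edges therefore have different chains. The *block* of a type II edge consists of the edge and all links of its chain. The block of a type I edge is the edge alone.

*Mark* each chain that contains the owner of a cell met by an edge of $G_0$. An owner that lies on a chain was identified with $*$, so at most four chains are marked. Every member of $X$ belongs to the block of an edge of $G_0$ or is a link of a marked chain. Define the *core* to consist of

- the links in $X$ of marked chains, of which there are at most $4q$;
- the at most four edges of $G_0$ whose chain is marked;
- the blocks of the at most four edges of $G_0$ incident with $*$.

The core has at most $8q+8$ placements. The rest of $X$ is a disjoint union of blocks. The chain of such a block, if it has one, is unmarked, so its tokens occur nowhere else in $X$. The block can thus share only the two ends of its edge. These lie in $S'$ and occur only in edges incident with them.

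List the core first. Then list the remaining blocks one at a time, following the trails of Lemma 4 in turn. Cut this sequence anywhere. A placement before the cut that shares a token with one after the cut must be one of the following:

- a member of the core;
- a member of the block split by the cut;
- an edge incident with a branch vertex;
- the last edge listed before the cut.

Indeed, two edges outside the core that meet at a vertex of degree $2$ have consecutive blocks. The width is thus at most $(8q+8)+(q+1)+6+1\le25q$.

*Step 5: Replacing the placements by candidates.* In both cases, each cell is met by at most five members of $X$: at most four from $O'$ and at most one from $Q$. The boundaries with index divisible by $q$ split the cells of each EBS into groups of at most $q$ cells. No member of $X$ crosses such a boundary. So each placement lies within one group, and each group contains at most $5q$ placements.

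Process each group from left to right. Move the start of each placement to the later of two points: the left end of its first cell, and the new end of its predecessor in the group, if there is one. By induction, no placement moves to the right. Thus deadlines are respected, and each placement stays within the cells that it met before. The intervals remain disjoint.

Every start is now the left end of a cell plus a sum of fewer than $5q$ demands, so all placements are candidates. Their token sets can only have shrunk. The gain has therefore not decreased, and the width has not increased. ∎

### C. The Approximation Guarantee

Let $K$ be the number of distinct deadlines. We use two groupings.

- Taking $D'_{u,b}=D_{u,b}$ gives a $(K,0)$-grouping.
- Every admissible pair has $1\le D_{u,b}\le T$. Rounding down to a power of $5/4$ gives a $(\kappa,1/4)$-grouping with $\kappa=1+\lfloor\log_{5/4}T\rfloor$.

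The full algorithm runs `ROUND` with both groupings, runs `LOCAL` with $q=\lceil2/\varepsilon\rceil$, and returns the largest of the three solutions.

**Theorem 1.** *Let $0<\varepsilon<1$. On an instance of RAED-SCMB with $T$ slots and $K$ distinct deadlines, the algorithm runs in deterministic time $N^{O(1/\varepsilon^2)}$ and serves at least $(\rho-\varepsilon)\mathrm{OPT}$ users, where*
$$\rho=\max\left\{\frac{2K+1}{3K+1},\ \frac23+\frac1{30+70\log_2T}\right\}.$$
*In particular, it is a $(3/4-\varepsilon)$-approximation for common deadlines.*

*Proof.* Each applied exchange increases $n$, so `LOCAL` performs at most $U+1$ searches. Its first step takes time $N^{O(q)}$. The running time now follows from Lemmas 1–3.

Let $n_{\mathrm L}$ be the size returned by `LOCAL`. We claim that
$$n_{\mathrm L}\ge\frac{2\,\mathrm{OPT}+m}{3}-\varepsilon\,\mathrm{OPT}.\tag{6}$$
If `LOCAL` stops in Step 1, its solution is optimal, and (6) follows from $m\le\mathrm{OPT}$. Otherwise the last search fails, so (3) is false by Lemmas 3 and 5. This gives (6), because $n_{\mathrm L}\le\mathrm{OPT}$ and $2/q\le\varepsilon$.

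Let $n_{\mathrm R}$ be the size returned by `ROUND` for a $(\kappa,\delta)$-grouping. Multiply (6) by $3\kappa$ and add the bound of Lemma 2. The terms in $m$ cancel, and we obtain
$$\max\{n_{\mathrm L},n_{\mathrm R}\}\ge\frac{3\kappa\,n_{\mathrm L}+n_{\mathrm R}}{3\kappa+1}\ge\left(\frac{2\kappa+1/(1+\delta)}{3\kappa+1}-\varepsilon\right)\mathrm{OPT}.\tag{7}$$
The first grouping gives the first term of $\rho$. For the second grouping, the fraction in parentheses in (7) equals
$$\frac23+\frac{2}{15(3\kappa+1)}.$$
Since $\kappa\le1+3.11\log_2T$, we have $\frac{15}{2}(3\kappa+1)\le30+70\log_2T$. This gives the second term. Lemma 1 converts the solution into a schedule. ∎

**Corollary 1.** *For every fixed $\varepsilon>0$, the following problems have deterministic polynomial-time approximations, with all numbers encoded in binary:*

1. *GAP with unit profits, with ratio $3/4-\varepsilon$;*
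2. *maximizing the number of on-time jobs on unrelated machines, with no release dates and at most $K$ distinct due dates, with ratio $(2K+1)/(3K+1)-\varepsilon$.*

*Proof.* First assign every item or job that has size zero somewhere, and scale the remaining data to integers. Let $\nu_{u,b}$ be the size of item or job $u$ on bin or machine $b$. Let $D_{u,b}$ be the capacity of $b$ in the first problem and the due date of $u$ in the second. Lemmas 2–5 hold for binary input. Apply (7) with $\delta=0$, and with $\kappa=1$ or $\kappa=K$. ∎

**Remark.** For common deadlines, and up to $\varepsilon$, the two guarantees are $\mathrm{OPT}-m$ and $(2\,\mathrm{OPT}+m)/3$. Their maximum equals $\frac34\mathrm{OPT}$ only when $\mathrm{OPT}=4m$. The guarantee is better for both lighter and heavier loads.

## V. *RAED* in the Case of Multiple Channels

The channels of an EBS share one battery, so Lemma 1 no longer applies. When their number is fixed, a single EBS can be handled by scanning the frame backwards.

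**Lemma 6.** *For fixed $C$, one EBS, arbitrary deadlines and nonnegative user weights, a maximum-weight set of users that can be served is computable in polynomial time.*

*Proof.* We use states $(r,y_1,\dots,y_C)$ of integers with $0\le r\le CT$ and $0\le y_c\le T$. Here $y_c$ is the outstanding demand of the users accepted on channel $c$, and $r$ is the number of transmissions in the slots not yet processed. Start with $y=0$ and any $r$. For $t=T,\dots,1$, make the following transitions.

1. For each user $u$ with $d_u=t$ in turn, either reject $u$, or collect its weight and add $\nu_u^c$ to one $y_c$.
2. Require $r\le H(t)$.
3. Choose a set of channels with $y_c\ge1$. Decrease these $y_c$ by one, and decrease $r$ by the size of the set.

A path is accepted if it ends with $r=0$ and $y=0$.

On an accepted path, the value of $r$ in Step 2 is the number of transmissions in slots $1,\dots,t$. So the energy constraints hold. Give each transmission in Step 3 to any accepted user with outstanding demand on that channel. Its deadline is at least $t$, and all demands are met at the end.

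Conversely, every feasible schedule, read backwards, gives an accepted path of the same weight. There are $O(U+T)$ layers with $(CT+1)(T+1)^C$ states each, so a path of maximum weight can be found in polynomial time. ∎

The reduction from PARTITION in [1, Lemma 2] uses two channels, but its frame length can be exponential in the size of the PARTITION instance. It concerns a succinct encoding of the frame and does not conflict with Lemma 6.

**Theorem 2.** *For fixed $C$ and fixed $\varepsilon>0$, RAED with arbitrary deadlines and any number of EBSs has a randomized polynomial-time algorithm that serves at least $(1-1/e-\varepsilon)\mathrm{OPT}$ users in expectation.*

*Proof.* In the separable assignment problem, each bin has a downward-closed family of feasible item sets, and each item may be assigned to at most one bin. Fleischer, Goemans, Mirrokni and Sviridenko [4] give a randomized polynomial-time $(1-1/e-\varepsilon)$-approximation whenever a maximum-weight feasible set of a single bin can be computed in polynomial time. Take the EBSs as bins and the users as items of unit value, and apply Lemma 6. ∎

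## VI. Conclusion

For a single channel and $K$ distinct deadlines, we raised the approximation ratio of *RAED* to $(2K+1)/(3K+1)-\varepsilon$. This gives $3/4-\varepsilon$ for common deadlines and for unit-profit *GAP*. The proof uses the same quantity twice: the number of usable EBSs bounds the loss of the rounding, and it reduces the number of cell boundaries that obstruct the local search. For a fixed number of channels, we also gave an exact single-EBS algorithm and a constant-factor guarantee for multiple EBSs.

The exponent in the running time of the local search is large, and a practical algorithm with the same guarantee would be useful. It also remains open whether $3/4-\varepsilon$ can be reached for arbitrary deadlines.
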